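# Over-the-Air Computation with Analog Codes: The Exact Gain over Retransmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-Air Computation (AirComp) lets a server aggregate the model updates of Federated Learning (FL) from simultaneous analog transmissions. Repeating each transmission $M$ times reduces the noise only by a factor $M$. For a single transmitter, nonlinear analog codes improve on repetition without limit. In this paper, we determine how much of this improvement remains when $K$ devices compute a sum. First, we find the optimal worst-case mean squared error at high SNR over all Lipschitz encoders and all decoders, for arbitrary channel gains, as the model dimension grows. With equal gains, the best code beats retransmissions by exactly $(K-1)/(K-M)$, and the gain is unbounded if and only if $M\ge K$. Then, we consider arbitrary continuous symbol-by-symbol codes that are redesigned for every noise level. They cannot improve the SNR exponent of retransmissions when $M\le K$, and their optimal exponent is $M-K+1$ when $M\ge 2K+2$. Finally, we bound the gain in average error at every SNR in terms of the slope of the encoders.

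## I. Introduction

Wireless devices hold much of the data on which machine learning models are trained. FL trains a model on this data by repeatedly averaging local updates at a parameter server (PS) [2]. The uplink is often the bottleneck, and AirComp relieves it by letting the channel add the updates. The price is an estimation error, which is usually controlled through the transmission powers [3], [4].

Hellström, Fodor and Fischione [1] proposed to spend channel uses on this error. Their system, AirReComp, sends every update $M$ times with a power control adapted to $M$. They observed that the improvement is far below that of an error-correcting code, and listed a distributed channel code as an open problem, while doubting that one is compatible with analog transmission.

There are reasons to expect such a code. If discontinuous encoders are allowed, the lattice scheme of Nazer and Gastpar [5] computes a sum with error of order $\mathrm{SNR}^{-M}$. With one transmitter, discontinuities are not even needed. Shannon [6] and Kotel'nikov [7] showed that folding a long curve into the signal space suppresses weak noise by any desired factor. Related mappings have been designed for multiple-access channels whose receiver wants every source [8]. In AirComp, however, the channel adds the folded curves, and the PS must read the sum from the result.

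Existing work on continuous encoders does not say whether this is possible. In [9], [10], the question is which functions can be represented through a sum, and the sum itself needs only one dimension. In [11], the error is held at order $\mathrm{SNR}^{-1}$ and the number of channel uses is minimized. The closest work is by Razavikia [12], who studies continuous peak-limited encoders and their minimax error at high SNR. For one complex channel use and certain functions of two additive statistics, he shows that exact recovery forces the encoders to be affine in those statistics. We use the same type of power constraint and error criterion, but allow any number of channel uses and vector inputs. The optimal encoders are then not affine.

Our contributions are the following.

- We determine the optimal high-SNR error of analog codes in closed form, for every $K$, every $M$ and arbitrary static channel gains, in the limit of large model dimension. The lower bound holds in every dimension and for every Lipschitz constant.
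- We identify an optimal code. It gives the weakest devices private folded channels and lets the other devices transmit linearly. No other use of nonlinearity does better.
- For continuous symbol-by-symbol codes that may depend on the SNR, we prove that the SNR exponent is at most $\max\{1,M-K+1\}$. A new code attains this exponent for $M\ge2K+2$.
- For Gaussian updates and every SNR, we bound the gain over AirReComp in terms of the encoder slope, even with shared randomness.

Section II gives the system model. Sections III, IV and V state the three results, and Section VI evaluates the first of them. Section VII lists the questions that remain open. The proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Element $i$ of a vector $s$ is $s^{(i)}$. The Jacobian of a map $\phi$ is $D\phi$.

## II. System Model

We consider $K\ge2$ single-antenna devices and one PS. The main variables are listed in Table I.

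**Table I.** Variables used in this paper.

| Variable | Interpretation |
|---|---|
| $K$ | Number of devices |
| $M=N/d$ | Channel uses per model parameter |
| $N$ | Real channel uses per aggregation |
| $P$ | Power limit per channel use |
| $d$ | Number of model parameters |
| $h_k$ | Channel magnitude of device $k$ |
| $s_k$ | Normalized update of device $k$ |
| $\sigma^2$ | Noise variance per real channel use |

### A. Analog Codes

Device $k$ holds an update $s_k$ in the ball $\mathcal B=\{s\in\mathbb R^d:\|s\|^2\le d\}$. It transmits $\phi_k(s_k)\in\mathbb R^N$, where $N\ge d$ and

$$\|\phi_k(s)\|^2\le NP\quad\text{for all }s\in\mathcal B. \tag{1}$$

As in [1], the channels are static and known, and their phases are compensated. The PS receives

$$y=\sum_{k=1}^K h_k\phi_k(s_k)+z,\qquad z\sim\mathcal N(0,\sigma^2I_N), \tag{2}$$

where $0<h_1\le\dots\le h_K$. A complex channel use counts as two real ones if both components are used.

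We call $\phi=(\phi_1,\dots,\phi_K)$ an *analog code* if every $\phi_k$ is Lipschitz and satisfies (1). The encoders may differ between devices, may mix all $d$ elements, and may have arbitrarily large Lipschitz constants. This covers linear precoders, spirals, angle modulation and ReLU networks.

The PS estimates the sum with any measurable decoder $\psi$, which may depend on $\sigma$. The error of the code and its high-SNR coefficient are

$$R(\phi,\sigma)=\inf_\psi\sup_{s_1,\dots,s_K\in\mathcal B}\frac1d\,\mathbb E\Big\|\psi(y)-\sum_ks_k\Big\|^2,\qquad \Gamma(\phi)=\liminf_{\sigma\to0}\frac{R(\phi,\sigma)}{\sigma^2}. \tag{3}$$

Let $\Gamma^*(d,N)$ be the infimum of $\Gamma(\phi)$ over all analog codes.

**Remark 1.** The updates are produced by the training process, and a convergence analysis needs an error bound at every iterate. This motivates the supremum in (3). The average error is treated in Section V.

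### B. Retransmissions

As $\sigma\to0$, the power control of [1] aligns all devices with the weakest one. Device $k$ then sends $\sqrt P(h_1/h_k)s_k$ a total of $M$ times, and the PS averages. The error is $\sigma^2\Gamma_{\rm R}$, where

$$\Gamma_{\rm R}=\frac1{MPh_1^2}. \tag{4}$$

We write $a_k=h_k\sqrt{MP}$, so that $\Gamma_{\rm R}=a_1^{-2}$ and $\|h_k\phi_k(s)\|\le a_k\sqrt d$.

## III. Optimal Analog Codes

In this section, we determine $\Gamma^*$. Define

$$g(m)=h_m^{-2}\quad(m=1,\dots,K-1),\qquad g(K)=0.$$

Let $\check g$ be the lower convex envelope of these $K$ points on $[1,K]$, extended by zero beyond $K$. It is continuous, convex and nonincreasing.

**Proposition 1.** *For all $d$ and $N\ge d$,*

$$\Gamma^*(d,N)\ \ge\ \frac{\check g(M)}{MP}. \tag{5}$$

*If $M\ge1+2K/d$, then also*

$$\Gamma^*(d,N)\ \le\ \frac{\check g(M-2K/d)}{MP}, \tag{6}$$

*and this remains true with $\limsup$ in (3). Hence, as $d\to\infty$ with $N/d\to M>1$,*

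$$\Gamma^*(d,N)\to\frac{\check g(M)}{MP}.$$

*Proof.* See Appendix A. ∎

### A. The Optimal Code

Each model parameter is assigned a class $m\in\{1,\dots,K\}$. In a class $m<K$, devices $m,\dots,K$ transmit linearly in one shared channel use. Each of the $m-1$ weaker devices gets a private channel use, where folding makes its noise negligible. In class $K$, all devices are private. A parameter of class $m$ therefore costs $m$ channel uses and has coefficient $g(m)/(MP)$. Mixing two classes gives the envelope.

The main content of Proposition 1 is the lower bound, which says that no shared nonlinear code improves on this arrangement. Its proof shows that a device must occupy an additional signal dimension for each direction in which the PS resolves it more finely than its amplitude allows.

### B. Discussion on Proposition 1

Let $G=h_1^{-2}/\check g(M)$ be the limiting gain of the best analog code over retransmissions.

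**Corollary 1.** *The gain is infinite if and only if $M\ge K$. For integers $M\le j\le K-1$,*

$$\frac{h_M^2}{h_1^2}\ \le\ G\ \le\ \frac{h_j^2}{h_1^2}\cdot\frac{j}{j+1-M}. \tag{7}$$

*If all channel gains are equal and $M<K$, then $G=(K-1)/(K-M)$.*

*Proof.* We have $\check g\le g$ at the integers. For $j\le K-1$, the affine function $m\mapsto(j+1-m)/(jh_j^2)$ lies below $g$, and hence below $\check g$. This gives (7), and $j=K-1$ shows that $\check g(M)>0$ for all real $M<K$. With equal gains, that affine function meets $g$ at $1$ and $K$, so it is the envelope. ∎

Analog coding is therefore useful when a few devices are much weaker than the rest. When many more than $M$ devices have gains close to $h_1$, retransmissions are essentially optimal.

## IV. Codes Adapted to the Noise Level

Proposition 1 fixes the code before the noise vanishes. A designer could instead use finer features as the SNR grows, as lattice codes do. In this section, we allow this for symbol-by-symbol codes, and we replace the Lipschitz condition by continuity alone.

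Let $d=1$, so that $N=M$. Let $R^*(\sigma)$ be the infimum of $R(\phi,\sigma)$ over all continuous encoders satisfying (1).

**Proposition 2.** *There are constants $c,C>0$, depending only on $K$, $M$, $P$ and the channel gains, such that for all sufficiently small $\sigma$,*

$$R^*(\sigma)\ \ge\ c\,(\sigma^2)^{\max\{1,\,M-K+1\}}. \tag{8}$$

*If $M\ge2K+2$, then also*

$$R^*(\sigma)\ \le\ C\,\big(\sigma^2\log(1/\sigma)\big)^{M-K+1}. \tag{9}$$

*Proof.* See Appendix B. ∎

For $M\le K$, retransmissions thus have the optimal SNR exponent. For $M\ge2K+2$, every device after the first lowers the optimal exponent by exactly one. In comparison, discontinuous lattice codes have exponent $M$ [5], and orthogonal access has exponent at most $M/K$.

## V. Average Error at Finite SNR

We now turn to the average error, which is the criterion for power control in [1]. The updates $s_k\sim\mathcal N(0,I_d)$ are independent. The encoders are Lipschitz maps on $\mathbb R^d$. They and the decoder may depend on a shared random seed that is independent of the updates and the noise. For some $\ell\ge1$, we require

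$$\mathbb E\|\phi_k(s_k)\|^2\le NP,\qquad \mathbb E\|D\phi_k(s_k)\|_F^2\le\ell^2NP. \tag{10}$$

Thus $\ell$ is the root-mean-square slope relative to a linear encoder at full power.

For integer $M$, the error of AirReComp with its optimal power control [1, Prop. 1] is, in our normalization,

$$D_{\rm R}=\min_{w\ge0}\ \sum_{k=1}^K(1-wa_k)_+^2+\sigma^2w^2. \tag{11}$$

At the minimizer $w$, put $c_k=(1-wa_k)_+$ and

$$K_{\rm eff}=\frac{(\sum_kc_ka_k)^2}{\sum_kc_k^2a_k^2}.$$

This is an effective number of devices at full power. It equals $K$ when the gains are equal.

**Proposition 3.** *For every $d$, every $\sigma>0$ and every code satisfying (10),*

$$\frac1d\,\mathbb E\Big\|\psi(y)-\sum_ks_k\Big\|^2\ \ge\ \frac{D_{\rm R}}{1+(\ell^2-1)/K_{\rm eff}}. \tag{12}$$

*Proof.* See Appendix C. ∎

**Remark 2.** Under an average criterion, a continuous encoder can imitate a lattice code by making its jumps steep and rare. Some restriction on the slope is therefore necessary. With equal gains, (12) shows that halving the error of AirReComp requires $\ell\ge\sqrt{K+1}$.

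## VI. Numerical Results

Table II evaluates the gain $G$ from Proposition 1. The entries come from the closed form and are not simulated. The profile $h_m^2\propto m$ resembles the weakest gains under Rayleigh fading, and it gives $G=M$ in the range shown. Since $G$ is a high-SNR limit, folded encoders approach it only when the noise is well below the spacing of their folds.

**Table II.** Gain of the best analog code over retransmissions, in dB.

| Channel | $M=2$ | $M=4$ | $M=8$ | $M=16$ |
|---|---|---|---|---|
| Equal gains, $K=20$ | 0.23 | 0.75 | 2.00 | 6.77 |
| Equal gains, $K=1000$ | 0.004 | 0.013 | 0.031 | 0.066 |
| $h_m^2\propto m$, $K=1000$ | 3.01 | 6.02 | 9.03 | 12.04 |

## VII. Conclusion

We have determined how much analog coding can improve on retransmissions for AirComp at high SNR. The doubt expressed in [1] is justified in large networks of comparable devices. With fewer channel uses per parameter than devices, the only gain comes from giving weak devices private channels. With enough channel uses, continuous codes exist whose exponent is within $K-1$ of that of lattice codes.

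The following problems remain open.

- **Block codes adapted to the noise level.** Proposition 1 covers all block lengths for fixed codes, and Proposition 2 covers adapted codes of block length one. We have not proved the threshold $M=K$ for codes that have both freedoms.
- **The intermediate range.** For $K<M<2K+2$, we do not know whether (8) is tight.
- **Fast fading and feedback.** Our codes are open-loop and the channels are static. Feedback within an aggregation could steer the devices away from their folds.

## Appendix A: Proof of Proposition 1

### A. Lower Bound

Fix an analog code with $\Gamma=\Gamma(\phi)<\infty$, and write $\Phi_k=h_k\phi_k$. Let $\mathcal D_k$ be the set of interior points of $\mathcal B$ where $\Phi_k$ is differentiable. By Rademacher's theorem [13], it has full measure in $\mathcal B$.

The first lemma is a form of the classical local minimax bound [14].

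**Lemma 1.** *For every $(s_1,\dots,s_K)\in\mathcal D_1\times\dots\times\mathcal D_K$, there is $W\in\mathbb R^{d\times N}$ with $W\,D\Phi_k(s_k)=I_d$ for all $k$ and $\|W\|_F^2\le d\Gamma$.*

*Proof.* Put $J=[D\Phi_1(s_1)\ \cdots\ D\Phi_K(s_K)]$ and $A=[I_d\ \cdots\ I_d]$. Choose $\sigma_n\to0$ and decoders $\psi_n$ with worst-case error $\sigma_n^2(\Gamma+o(1))$. Define

$$T_n(v)=\sigma_n^{-1}\Big[\psi_n\Big(\sum_k\Phi_k(s_k)+\sigma_nv\Big)-\sum_ks_k\Big].$$

Fix $\theta\in\mathbb R^{Kd}$. The inputs $s_k+\sigma_n\theta_k$ lie in $\mathcal B$ for large $n$. With $Z\sim\mathcal N(0,I_N)$, we therefore have

$$\mathbb E\|T_n(\mu_n+Z)-A\theta\|^2\le d\Gamma+o(1),$$

where $\mu_n=\sigma_n^{-1}\sum_k[\Phi_k(s_k+\sigma_n\theta_k)-\Phi_k(s_k)]\to J\theta$.

The case $\theta=0$ shows that $T_n$ is bounded in $L^2$ of the law of $Z$. Pass to a subsequence with weak limit $T$. On every ball, the ratio of the densities of $\mu_n+Z$ and $J\theta+Z$ tends uniformly to one. We apply weak lower semicontinuity on the ball and then let its radius grow. This gives

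$$\mathbb E\|T(J\theta+Z)-A\theta\|^2\le d\Gamma\quad\text{for every }\theta.$$

Now average over $\theta\sim\mathcal N(0,\tau I)$. Under this prior, the best estimator of $A\theta$ is a linear map $W_\tau$. Hence

$$\tau\|W_\tau J-A\|_F^2+\|W_\tau\|_F^2\le d\Gamma.$$

Any limit point of $W_\tau$ as $\tau\to\infty$ has the required properties. ∎

The second lemma connects this local information with the power constraint.

**Lemma 2.** *Let $\Phi:\mathcal B\to\mathbb R^N$ be Lipschitz with $\|\Phi(s)\|\le a\sqrt d$ for all $s$. Let $W\in\mathbb R^{d\times N}$ satisfy $\operatorname{rank}(I_d-W\,D\Phi(s))\le\delta$ for almost every $s$. Then at most $\delta$ of the $d$ singular values of $W$ are smaller than $1/a$.*

*Proof.* Suppose not. Then there is a subspace $E\subset\mathbb R^d$ of dimension $\delta+1$ whose orthogonal projection $\Pi$ satisfies $\beta:=a\|\Pi W\|<1$. Fix $\rho$ with $\beta\sqrt d<\rho<\sqrt d$, and let $E_\rho$ be the closed ball of radius $\rho$ in $E$.

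By Fubini's theorem, there is $u\in E^\perp$ with $\|u\|^2<d-\rho^2$ such that differentiability and the rank condition hold at $u+v$ for almost every $v\in E_\rho$. Define

$$H:E_\rho\to E,\qquad H(v)=v-\Pi W\Phi(u+v).$$

This map is Lipschitz, and its Jacobian has rank at most $\delta<\dim E$ almost everywhere. The area formula [13] gives $\operatorname{vol}H(E_\rho)\le\int|\det DH|=0$.

On the other hand, let $p\in E$ with $\|p\|\le\rho-\beta\sqrt d$. The continuous map $v\mapsto p+\Pi W\Phi(u+v)$ sends $E_\rho$ into itself. By Brouwer's theorem it has a fixed point, and at that point $H(v)=p$. So $H(E_\rho)$ contains a ball, which is a contradiction. ∎

We now choose the inputs so that the tangent spaces of the encoders add up to a large space. Adding tangent spaces in this way is familiar from Terracini's lemma on secant varieties [15].

Put $V_{K+1}=\{0\}$. For $k=K,K-1,\dots,1$, choose $s_k\in\mathcal D_k$ to maximize the dimension of

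$$V_k=V_{k+1}+\operatorname{range}D\Phi_k(s_k),$$

and let $\delta_k=\dim V_k-\dim V_{k+1}$. By Lemma 1, every Jacobian has rank $d$. Hence $\delta_K=d$, and

$$d+\sum_{k=1}^{K-1}\delta_k\le N. \tag{13}$$

Let $W$ be given by Lemma 1 at $(s_1,\dots,s_K)$. Fix $k<K$ and any $s\in\mathcal D_k$. Let $W'$ be given by Lemma 1 when $s_k$ is replaced by $s$.

Both matrices are left inverses of $D\Phi_l(s_l)$ for every $l>k$. So $W'-W$ vanishes on $V_{k+1}$. By the maximality of $\delta_k$, the range of $D\Phi_k(s)$ has dimension at most $\delta_k$ modulo $V_{k+1}$. Therefore

$$\operatorname{rank}\big(I_d-W\,D\Phi_k(s)\big)=\operatorname{rank}\big((W'-W)\,D\Phi_k(s)\big)\le\delta_k.$$

This holds for every $s\in\mathcal D_k$ with the same $W$. Let $w_1,\dots,w_d$ be the singular values of $W$. Lemma 2 gives

$$\#\{i:a_kw_i<1\}\le\delta_k\qquad(k<K). \tag{14}$$

Define $m_i=1+\#\{k<K:a_kw_i<1\}$. By (13) and (14), $\sum_im_i\le N$. Since the $a_k$ are nondecreasing, $m_i<K$ implies $a_{m_i}w_i\ge1$. Thus $w_i^2\ge g(m_i)/(MP)$ for every $i$. Since $\check g$ is convex and nonincreasing,

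$$\Gamma\ \ge\ \frac1d\sum_iw_i^2\ \ge\ \frac1{MP}\,\check g\Big(\frac1d\sum_im_i\Big)\ \ge\ \frac{\check g(M)}{MP}.$$

This proves (5).

### B. Upper Bound

The next lemma folds a cube using a single extra dimension. It is an elementary relative of the Nash–Kuiper theorem [16].

**Lemma 3.** *For all $j\ge1$ and $\Lambda,\epsilon>0$, there are $r>0$ and a smooth map $F:[-\sqrt d,\sqrt d]^j\to\mathbb R^{j+1}$ such that, for all $u,v$,*

$$\|F(u)\|\le\epsilon,\qquad \|F(u)-F(v)\|\ge\min\{r,\Lambda\|u-v\|\}.$$

*Proof.* Put $L=2^{j+1}\Lambda\sqrt d$. Every square $(-\eta,\eta)^2$ contains a smooth embedded arc of length $2L$, such as a piece of a spiral. A thin tubular neighborhood of the arc gives $\eta'\in(0,\eta)$ and a smooth injection

$$U_\eta:[-L,L]\times[-\eta',\eta']\to(-\eta,\eta)^2$$

whose Jacobian has both singular values at least $1/2$.

Set $\eta_j=\epsilon/\sqrt{j+1}$ and $\eta_{i-1}=\eta_i'$. Start from $(2^{j+1}\Lambda u,0)\in\mathbb R^{j+1}$. For $i=1,\dots,j$, apply $U_{\eta_i}$ to coordinates $i$ and $j+1$. Each step is defined, because the last coordinate has magnitude at most $\eta_{i-1}$ before step $i$.

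The resulting map $F$ is injective and has norm at most $\epsilon$. All singular values of $DF$ are at least $2\Lambda$. Uniform continuity of $DF$ gives the second inequality for nearby $u,v$, and compactness gives $r$ for the remaining pairs. ∎

Nearest-point decoding of $F(u)+z$ has error at most $2\|z\|/\Lambda$ whenever $\|z\|<r/2$. Its mean squared error is therefore at most $4(j+1)\sigma^2/\Lambda^2+o(\sigma^2)$, uniformly in $u$.

Let $M'=M-2K/d$. There are classes $m\le m'$ and $\theta\in[0,1]$ with

$$(1-\theta)m+\theta m'\le M',\qquad (1-\theta)g(m)+\theta g(m')=\check g(M').$$

Assign $\lceil\theta d\rceil$ parameters to class $m'$ and the rest to class $m$. The resulting classes $m_i$ satisfy $\sum_im_i\le N-K$ and $d^{-1}\sum_ig(m_i)\le\check g(M')$.

Fix $\epsilon\in(0,1)$. For each $i$ with $m_i<K$, every device $k\ge m_i$ sends

$$(1-\epsilon)\sqrt{MP}\,(h_{m_i}/h_k)\,s_k^{(i)}$$

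in a shared channel use. These symbols have total norm at most $(1-\epsilon)\sqrt{NP}$.

If device $k$ has $j_k\ge1$ remaining elements, it sends them in $j_k+1$ private channel uses. It uses Lemma 3 with norm at most $\epsilon\sqrt{NP}$, so that (1) holds. The code occupies at most $\sum_im_i+K\le N$ channel uses.

The PS rescales the shared outputs, decodes the private parts, and adds. The shared parts contribute a coefficient of at most $\check g(M')/((1-\epsilon)^2MP)$. The contribution of the private parts tends to zero as $\Lambda\to\infty$. Letting $\Lambda\to\infty$ and then $\epsilon\to0$ proves (6). The limit follows from the continuity of $\check g$. ∎

## Appendix B: Proof of Proposition 2

Constants $c,C>0$ may change between lines. They never depend on $\sigma$ or on the encoders.

### A. Lower Bound

We use two published results.

- **KKM lemma** [17]. Let $F_0,\dots,F_K$ be closed subsets of a simplex with vertices $v_0,\dots,v_K$. If every face $\operatorname{conv}\{v_k:k\in J\}$ lies in $\bigcup_{k\in J}F_k$, then the sets have a common point.
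- **Gurvits' inequality** [18]. Let $A_1,\dots,A_n$ be positive semidefinite $n\times n$ matrices of trace one whose sum is $I$. Then the coefficient of $z_1\cdots z_n$ in $\det(\sum_iz_iA_i)$ is at least $n!/n^n$.

*Step 1: Reduction to curves.* Suppose that two input tuples have noiseless signals within distance $\sigma$ and sums that differ by $\Delta$. The minimum of the two output densities has integral at least $1/2$. For any estimate, the two squared errors add up to at least $\Delta^2/2$. Hence $R(\phi,\sigma)\ge\Delta^2/8$.

Fix $\varepsilon>\sqrt{8R(\phi,\sigma)}$ and consider the curves

$$s\mapsto\Big(\frac{s+1}{\varepsilon},\ \frac{h_k\phi_k(s)-h_k\phi_k(-1)}{\sigma}\Big)\in\mathbb R\times\mathbb R^M,\qquad s\in[-1,1].$$

We call the first coordinate *vertical* and the others *horizontal*. Each curve starts at the origin and ends at height $n=2/\varepsilon$. Its horizontal part has norm at most $A=\max\{1,2h_K\sqrt{MP}/\sigma\}$. In the Minkowski sum of the curves, points within horizontal distance one are within vertical distance one.

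It suffices to prove

$$n\le CA^{\max\{1,M-K+1\}}. \tag{15}$$

If $K>M$, we keep only $M$ of the curves and hold the others at the origin. So we may assume $K\le M$.

Prepend to each curve a path that goes straight to each of the $M+1$ unit coordinate vectors and back. Call the results $\gamma_k:[0,1]\to\mathbb R^{M+1}$. Their sum lies within distance $K$ of the original sum. This gives the following property.

**(C)** If the horizontal projection of a subset of $\sum_k\gamma_k([0,1])$ is covered by $\nu$ unit balls, then the subset is covered by $C\nu$ unit balls.

For $M=1$, (C) immediately gives $n\le CA$. From now on, $2\le K\le M$, and we write $r=M+1-K$.

*Step 2: A scale common to all curves.* We use the determinant maximization of optimal design [19]. For nonzero $u\in[0,\infty)^K$, put

$$b=1/\max_ku_k,\qquad t_k=bu_k,\qquad \mathcal Q_k=\operatorname{conv}\{\gamma_k(t)\gamma_k(t)^T:0\le t\le t_k\}.$$

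Let $S=b^2I+\sum_kQ_k$ maximize the determinant over $Q_k\in\mathcal Q_k$. The feasible set is compact, convex and continuous in $u$, and $\log\det$ is strictly concave. So $S$ is unique and continuous in $u$. First-order optimality gives

$$\omega_k:=\max_{t\le t_k}\gamma_k(t)^TS^{-1}\gamma_k(t)=\operatorname{tr}(S^{-1}Q_k),\qquad \sum_k\omega_k=M+1-b^2\operatorname{tr}S^{-1}. \tag{16}$$

Each $\omega_k$ is continuous and vanishes when $u_k=0$. Since $S\succeq b^2I$, it extends continuously by zero to $u=0$.

Some device $j$ has $t_j=1$. Its curve visits all unit coordinate vectors, so

$$\operatorname{tr}S^{-1}\le(M+1)\,\omega_j\le(M+1)^2. \tag{17}$$

Consider the simplex $\{u\ge0:\sum_ku_k\le2K(M+1)\}$, with $v_0=0$ and $v_k$ on axis $k$. On the face opposite $v_0$, we have $b\le1/(2M+2)$. There, (16) and (17) give $\sum_k\omega_k>M\ge K$.

Put $F_0=\{\sum_k\omega_k\le K\}$ and $F_k=\{\omega_k\ge1\}$. A point outside $F_0$ has $\omega_k>1$ for some $k$, and then $u_k>0$. The hypothesis of the KKM lemma follows. We obtain a point $u$ with

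$$\omega_1=\dots=\omega_K=1,\qquad b^2\operatorname{tr}S^{-1}=r.$$

At this point, (17) gives $b^2\ge1/(M+1)$. Let $S_h$ be the horizontal $M\times M$ block of $S$. Since $S_h\preceq(b^2+KA^2)I$,

$$M-1\ \ge\ r\ \ge\ b^2\operatorname{tr}S_h^{-1}\ \ge\ \frac{Mb^2}{b^2+KA^2}.$$

We conclude that

$$c\le b\le CA. \tag{18}$$

*Step 3: Independent chords.* Apply Gurvits' inequality to the $K$ matrices $S^{-1/2}Q_kS^{-1/2}$ and $r$ copies of $b^2S^{-1}/r$. It shows that the coefficient of $z_1\cdots z_K$ in $\det(b^2I+\sum_kz_kQ_k)$ is at least $c\det S$.

This coefficient is linear in each $Q_k$. For $Q_k=w_kw_k^T$, it equals $b^{2r}V^2$, where $V$ is the $K$-dimensional volume spanned by $w_1,\dots,w_K$. Hence there are points $w_k=\gamma_k(t_k')$ with $t_k'\le t_k$ such that

$$V\ge c\,b^{-r}\sqrt{\det S}. \tag{19}$$

*Step 4: Counting.* Let $\mathcal T=\sum_k\gamma_k([0,t_k'])$, and let $\Pi$ be the orthogonal projection onto the span of the $w_k$.

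Parametrize the $k$-th projected arc by $[0,1]$, and extend it to $\mathbb R$ by adding $w_k$ in each period. The sum of these extensions is a continuous map on $\mathbb R^K$ at bounded distance from the isomorphism $t\mapsto\sum_kt^{(k)}w_k$. By Brouwer's theorem, it is onto the span. So the translates of $\Pi\mathcal T$ by the lattice $\sum_k\mathbb Zw_k$ cover the span, and $\operatorname{vol}_K(\Pi\mathcal T)\ge V$.

Since $\omega_k=1$, all the arcs lie in the unit ball of the norm $\|v\|_*=(v^TS^{-1}v)^{1/2}$. The horizontal projection of this ball is the ellipsoid with matrix $S_h$, whose semi-axes are at least $b\ge c$. By (C), $\mathcal T$ is covered by $C\sqrt{\det S_h}$ unit balls. Hence $V\le C\sqrt{\det S_h}$.

Together with (19), this gives

$$\|(1,0)\|_*^2=\frac{\det S_h}{\det S}\ge c\,b^{-2r}.$$

The endpoint $(n,x)$ of curve $j$ satisfies $\|(n,x)\|_*\le1$ and $\|(0,x)\|_*\le A/b$. Therefore

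$$n\le Cb^r(1+A/b)\le CA^r$$

by (18). This is (15), and (8) follows.

### B. Upper Bound

The code stores a counter in a Chinese remainder code [20] and updates one residue at a time. A residue that is being updated acts as an erasure. Small flags reveal where the erasures are.

*Step 1: Parameters.* Let $p$ be a large integer, and choose distinct primes $p_1,\dots,p_M\in[p,2^Mp]$. Put

$$L=(K+1)^{M+1},\qquad B=L^{M+2},\qquad T=\lfloor p/(2K)\rfloor,\qquad Q=\lfloor c_0p^{M-K}\rfloor.$$

For a small constant $c_0$, we have $KQ<p^{M-K}$, and there are $\alpha_m\in\{1,\dots,p_m-1\}$ with the following property.

**(P)** No integers $q,t$ with $|q|\le KQ$ and $0<|t|\le KT$ satisfy $\alpha_mq\equiv t\pmod{p_m}$ for $M-K+1$ values of $m$.

To see this, choose the $\alpha_m$ independently and uniformly. Since $0<|t|<p$, each congruence holds with probability at most $1/(p-1)$. So (P) fails with probability at most $2^M(2KQ+1)\,p/(p-1)^{M-K+1}<1$.

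Let $r_m(q)\in\{0,\dots,p_m-1\}$ be the residue of $\alpha_mq$.

*Step 2: The curve.* We define a continuous curve $x:[0,n]\to\mathbb R^M$, where $n=Q(BT+1)$. Coordinate $m$ is the sum of a *data part* and a *flag part*. When the flag part is at rest, it equals $L^m(K+1)^\lambda$ for a *label* $\lambda\in\{0,\dots,M\}$.

Cycle $q=0,\dots,Q-1$ starts with data parts $Br_m(q)$ and all labels zero. It has two phases.

1. *Sweep.* For a duration $BT$, all data parts increase at unit speed.
2. *Carry.* This phase has total duration one and consists of linear moves of one coordinate at a time. For $\lambda=1,\dots,M$, first set all labels to $\lambda$, and then move the data part of coordinate $\lambda$ to $Br_\lambda(q+1)$. Finally, reset all labels to zero.

Then $\|x\|\le Cp$ and $n\ge cp^{M-K+1}$.

Call a coordinate *busy* while it is in the interior of a carry move. At any time $\tau$, at most one coordinate is busy, and the data parts of the others differ by multiples of $B$.

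Suppose that a coordinate that is not busy has label $\lambda$ at time $\tau$. By construction, there are an integer $q\in[0,Q]$ and a number $\rho\in[0,BT]$ with three properties. First, $|\tau-q(BT+1)-\rho|\le1$. Second, $\rho=BT$ if $\lambda\neq0$. Third, every coordinate $m\ne\lambda$ has data part $\rho+B\nu_m$, where the integer $\nu_m$ satisfies

$$\nu_m\equiv\alpha_mq+(\alpha_m-T)\mathbf 1\{m<\lambda\}\pmod{p_m}. \tag{20}$$

*Step 3: Separation.* Take two $K$-tuples of times. For any quantity, let $\Delta$ denote its sum over the first tuple minus its sum over the second. We claim that

$$\|\Delta x\|_\infty\le1/4\quad\Longrightarrow\quad|\Delta\tau|\le B+2K. \tag{21}$$

Since $M\ge2K+2$, there are coordinates $i<i'$ that are not busy at any of the $2K$ times. Their flag differences are $L^ie$ and $L^{i'}e'$, with integers $|e|,|e'|<L$. The number $\Delta x^{(i)}-\Delta x^{(i')}$ is an integer congruent to $L^ie-L^{i'}e'$ modulo $B$. Its magnitude is at most $1/2$, so it is zero. Hence $L$ divides $e$, and $e=0$.

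By uniqueness of expansions in base $K+1$, the two tuples show the same multiset of labels in coordinate $i$. Use these labels to define $q$, $\rho$ and $\nu_m$ at each of the $2K$ times. Let $\mathcal M$ be the set of coordinates whose index does not occur in the multiset. Then $|\mathcal M|\ge M-K$.

All flag differences are smaller than $L^{M+1}$ in magnitude. Thus

$$|\Delta\rho+B\,\Delta\nu_m|<B/2\qquad(m\in\mathcal M).$$

So $\Delta\nu_m$ takes the same value $t$ for all $m\in\mathcal M$, and $|t|\le KT$. The indicator terms in (20) cancel between the two tuples. Therefore $\alpha_m\Delta q\equiv t\pmod{p_m}$ for $m\in\mathcal M$.

If $t\ne0$, then $\Delta\rho\ne0$, so the label zero occurs. This gives $|\mathcal M|\ge M-K+1$, which contradicts (P). Hence $t=0$.

Now $\Delta q$ is divisible by at least $M-K$ of the primes, and $|\Delta q|\le KQ<p^{M-K}$. So $\Delta q=0$. Since also $|\Delta\rho|<B/2$, (21) follows.

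*Step 4: Noise.* Device $k$ sends $\phi_k(s)=(\kappa/h_k)\,x(n(s+1)/2)$, where $\kappa=c_1/p$ is small enough for (1). The PS finds an input tuple whose noiseless signal is nearest to $y$ in the maximum norm, and outputs its sum.

If $\|z\|_\infty\le\kappa/8$, then (21) bounds the error by $2(B+2K)/n\le Cp^{-(M-K+1)}$. Otherwise the error is at most $2K$. Choose $p=\lfloor c_2/(\sigma\sqrt{\log(1/\sigma)})\rfloor$, with $c_2$ so small that the second event has probability at most $2M\sigma^{2M}$. This proves (9). ∎

## Appendix C: Proof of Proposition 3

The proof is a van Trees argument [21] in which all devices are shifted in the same direction. Let $e=\psi(y)-\sum_ks_k$, and assume $\mathbb E\|e\|^2<\infty$. By truncation, we may assume that $\psi$ is bounded.

The conditional mean of $e$ given the updates and the seed is Lipschitz in the updates. Gaussian integration by parts in $s_k$ gives

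$$\mathbb E\big\langle e,\ \sigma^{-2}h_kD\phi_k(s_k)^Tz-s_k\big\rangle=d.$$

Multiply by $c_k$, sum over $k$, and apply the Cauchy–Schwarz inequality:

$$d^2\Big(\sum_kc_k\Big)^2\le\mathbb E\|e\|^2\,\Big(d\sum_kc_k^2+\sigma^{-2}\,\mathbb E\Big\|\sum_kc_kh_kD\phi_k(s_k)\Big\|_F^2\Big). \tag{22}$$

Condition on the seed. The Jacobians are then independent, and $\mathbb E D\phi_k=\mathbb E[\phi_ks_k^T]$. Bessel's inequality gives $\|\mathbb ED\phi_k\|_F^2\le\mathbb E\|\phi_k\|^2$. Averaging over the seed with the Cauchy–Schwarz inequality, we obtain $\mathbb E\langle D\phi_k,D\phi_l\rangle\le NP$ for $k\ne l$. The diagonal terms are bounded by (10). Hence

$$\frac1d\,\mathbb E\Big\|\sum_kc_kh_kD\phi_k(s_k)\Big\|_F^2\le\Big(\sum_kc_ka_k\Big)^2\Big(1+\frac{\ell^2-1}{K_{\rm eff}}\Big).$$

Stationarity in (11) gives $\sum_kc_ka_k=\sigma^2w$. Since $c_k=c_k^2+wc_ka_k$, it follows that

$$\sum_kc_k=\sum_kc_k^2+\sigma^2w^2=D_{\rm R}.$$

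The last factor in (22) is therefore at most $dD_{\rm R}\big(1+(\ell^2-1)/K_{\rm eff}\big)$, and (12) follows. ∎

## References

[1] H. Hellström, V. Fodor, and C. Fischione, "Over-the-air federated learning with retransmissions (extended version)," arXiv:2111.10267, 2021.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] X. Cao, G. Zhu, J. Xu, and K. Huang, "Optimized power control for over-the-air computation in fading channels," *IEEE Trans. Wireless Commun.*, 2020.

[4] W. Liu, X. Zang, Y. Li, and B. Vucetic, "Over-the-air computation systems: Optimization, analysis and scaling laws," *IEEE Trans. Wireless Commun.*, 2020.

[5] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[6] C. E. Shannon, "Communication in the presence of noise," *Proc. IRE*, 1949.

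[7] V. A. Kotel'nikov, *The Theory of Optimum Noise Immunity*. McGraw-Hill, 1959.

[8] P. A. Floor, A. N. Kim, T. A. Ramstad, I. Balasingham, N. Wernersson, and M. Skoglund, "Zero-delay joint source-channel coding for a multivariate Gaussian on a Gaussian MAC," arXiv:1401.2568, 2014.

[9] M. Goldenbaum, H. Boche, and S. Stańczak, "Harnessing interference for analog function computation in wireless sensor networks," *IEEE Trans. Signal Process.*, 2013.

[10] E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, and M. Osborne, "On the limitations of representing functions on sets," in *Proc. ICML*, 2019.

[11] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770, 2026.

[12] S. Razavikia, "It takes two moments: Rigidity and limits of continuous encoders for over-the-air computation," arXiv:2610.21536, 2026.

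[13] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[14] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[15] F. L. Zak, *Tangents and Secants of Algebraic Varieties*. Amer. Math. Soc., 1993.

[16] N. H. Kuiper, "On $C^1$-isometric imbeddings," *Indag. Math.*, 1955.

[17] B. Knaster, C. Kuratowski, and S. Mazurkiewicz, "Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe," *Fund. Math.*, 1929.

[18] L. Gurvits, "The van der Waerden conjecture for mixed discriminants," *Adv. Math.*, 2006.

[19] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, 1960.

[20] O. Goldreich, D. Ron, and M. Sudan, "Chinese remaindering with errors," *IEEE Trans. Inf. Theory*, 2000.

[21] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.
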